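# On the Power of Out-of-Bag Two-Sample Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Forest yields two tests for the two-sample problem. One uses a held-out half of the data, and the other is a permutation test on the out-of-bag (OOB) error. The second is regarded as more efficient. It is shown that the ranking depends on the dimension. The exact limiting power of both tests is derived for a fully grown forest with one candidate variable per split, $N$ observations, and a dense shift in $d\gg N$ binary variables. The OOB test is up to $1.56$ times as efficient, but it falls behind at $d\approx3.12\,N\log_2^2N$. For $d\gg N\log^4N$ it breaks down: below a sharp threshold every OOB prediction is wrong, even when every held-out prediction is right. Adding trees can take its power from one to zero, and the reversal also occurs for Breiman's default forest. Finally, averaging the OOB margins instead of counting errors is shown to give an asymptotically minimax test, including the constant.

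## 1 Introduction

A classifier becomes a two-sample test once we ask whether it predicts sample membership better than chance. Given $N$ observations in $\mathbb R^d$, half from $P$ and half from $Q$, the problem is to test
$$H_0:P=Q\qquad\text{against}\qquad H_A:P\ne Q .$$
Hediger et al. (2022) give two ways of doing this with the Random Forest of Breiman (2001). The *out-of-sample test* trains a forest on half of the data and counts its errors on the other half. The test *hypoRF* trains on all the data, predicts each observation from the trees that did not see it, and compares the resulting OOB error with its values under permuted labels. Since hypoRF uses every observation for both training and evaluation, one expects it to be more powerful, and their simulations support this. We ask whether it is always more powerful, and by how much.

The closest theoretical work is Kim et al. (2021). They show that the held-out accuracy of linear discriminant analysis has efficiency $1/\sqrt\pi$ against Gaussian mean shifts with $d\asymp N$. For general classifiers they prove consistency results, as do Gagnon-Bartsch and Shem-Tov (2019). The power formula of Hediger et al. concerns a different test, built on small subsamples, and is expressed through the unknown error of the forest. To our knowledge the power of hypoRF itself has not been determined in any high-dimensional model.

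The mechanism behind our results is known from error estimation: leaving out an observation puts its class in the minority. Parker et al. (2007) and Austin et al. (2024) document the resulting pessimism for cross-validation. Mitchell (2011) and Janitza and Hornung (2018) document it by simulation for the OOB error. One might expect permutations to neutralize this bias, since it affects the permuted errors too. They do protect the level, but we find that they do not protect the power:

1. In moderately high dimension, hypoRF beats the out-of-sample test by a constant factor.
2. In higher dimension it loses, by a factor that grows polynomially.

Section 2 defines the tests and describes the vote of the forest. Section 3 contains the power analysis and two remedies. Section 4 treats finitely many trees and the default forest. Proofs are in the Appendix.

### 1.1 Contributions

- We derive the exact local power of both tests (Theorem 1) and the dimension at which their ranking reverses (Corollary 1).
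- We find the sharp detection threshold of hypoRF for $d\gg N\log^4N$ (Theorem 2). In terms of the squared shift, it exceeds that of the out-of-sample test by a factor of order $\sqrt d/\log N$.
- We show that a leave-one-out cutoff removes the loss, and that the mean OOB margin attains the minimax power (Theorem 3).
- We show that the power is not monotone in the number of trees (Proposition 1), and that the reversal occurs with Gini splits and default tuning on Gaussian data (Proposition 2).

### 1.2 Motivational example

Take $d=N^2$ independent variables with values $\pm1$, each with mean $N^{-2/3}$ under $Q$ and $-N^{-2/3}$ under $P$. Train the forest of Section 2 on half of the data. With probability tending to one, it classifies the entire other half correctly, so the out-of-sample test rejects.

Now train the same forest on all the data. With probability tending to one, all $N$ of its OOB predictions are wrong, and hypoRF returns the $p$-value $1$. Both statements follow from Theorem 2. The forest is almost always right on new data, but by a margin smaller than the handicap $1/N$ of an omitted observation.

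## 2 Framework

Let $N$ be divisible by four, and let the labels $y_i\in\{-1,1\}$ satisfy $\sum_iy_i=0$. The observations $x_i\in\{-1,1\}^d$ are the rows of a matrix $X$ with independent entries and
$$\mathbb E\,x_{ik}=\mu\,\theta_k\,y_i .\tag{1}$$
Here $\theta\in\{-1,1\}^d$ is unknown and $H_0$ is $\mu=0$. This is the binary version of the dense mean shift simulated by Hediger et al. Except in Section 4.2, we let $N\to\infty$ with
$$d/N\to\infty,\qquad d\le N^{C_0}\ \text{ for some constant }C_0 .\tag{2}$$

We use Breiman's algorithm with `mtry` $=1$, which on binary data gives the totally randomized trees of Geurts et al. (2006). Each tree is grown on a bootstrap sample until its leaves are pure. Each node is split on a coordinate drawn uniformly from those that are not constant in the node. If coinciding rows prevent a split, the leaf votes the mean label of its distinct observations.

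The vote $V(x)\in[-1,1]$ is the average over $B$ trees. The predicted label is $1$ if $V(x)>0$ and $-1$ otherwise, which for balanced classes is the cutoff of Hediger et al. As in their Section 3, we take $B=\infty$ unless stated otherwise. The forest is unaffected by changing the sign of a column, so the power of each test below does not depend on $\theta$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and fix a level $\alpha\in(0,1)$.

### 2.1 Out-of-sample test

The forest is trained on $N/4$ observations from each class. Let $\hat L_+,\hat L_-$ be its class-wise errors on the rest. The test rejects if
$$\frac{\hat L_++\hat L_-}2-\frac12<\hat\sigma\,\Phi^{-1}(\alpha),\qquad \hat\sigma^2=\frac{\hat L_+(1-\hat L_+)+\hat L_-(1-\hat L_-)}{N}.$$

### 2.2 Out-of-bag test

Let $V_i$ be the average vote at $x_i$ of the trees whose bootstrap sample omits $i$. Let $\mathcal E$ be the fraction of observations that these votes misclassify. The forest is refitted for $K$ independent random permutations of the labels, giving errors $\mathcal E^1,\dots,\mathcal E^K$. The test hypoRF rejects if
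$$\frac{1+\#\{k:\mathcal E^k\le\mathcal E\}}{K+1}\le\alpha .\tag{3}$$
By exchangeability, (3) has level $\alpha$, also if $\mathcal E$ is replaced by another statistic. We assume $K\to\infty$ and $K\le N$.

### 2.3 What the forest computes

Both tests evaluate a forest at a *query* $x_0$, with label $y_0$, using $M$ other observations with mean label $\bar y$. For a held-out query, $M=N/2$ and $\bar y=0$. For an OOB query, $M=N-1$ and $y_0\bar y=-1/M$. Although the trees interpolate, their average turns out to be a linear classifier with a very small slope.

**Lemma 1.** *Under $H_0$ there is a number $\Lambda=(1+o(1))\log_2N$, not depending on the labels, such that*
$$V(x_0)=\bar y+\frac{\Lambda}{\sqrt{Md}}\Big(R+O_{\mathbb P}\big(N^{-1/2}\log N\big)\Big),\qquad R=\frac1{\sqrt{Md}}\sum_{j=1}^My_j\langle x_0,x_j\rangle .$$

**Lemma 2.** *Let $N\mu^2\log N$ be bounded. With probability tending to one, uniformly over all queries of either test,*
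$$y_0V(x_0)=y_0\bar y+(1+o(1))\,\mu^2\log_2N+O\Big(\frac{\log^2N}{\sqrt{Nd}}\Big).$$

The noise in the vote thus decreases with $d$, while the handicap $-1/M$ of an OOB query does not.

## 3 Power analysis

### 3.1 Local alternatives

Consider alternatives with
$$N\mu^2\sqrt{d/2}\to\gamma\in[0,\infty).\tag{4}$$
A test has *efficiency* $\eta$ if its power under (4) tends to $\Phi(\Phi^{-1}(\alpha)+\eta\gamma)$ for every $\gamma$. Theorem 3 will show that $1$ is the best possible value.

**Theorem 1.** *(a) The out-of-sample test has efficiency $1/\sqrt\pi$.*

*(b) If $\sqrt{d/N}\big/\log_2N\to\tau\in[0,\infty)$, then hypoRF has efficiency*
$$\eta(\tau)=\frac{\sqrt2\,\varphi(\tau)}{\sqrt{\Phi(\tau)\Phi(-\tau)+\varphi(\tau)^2}} .$$

The constant $1/\sqrt\pi\approx0.564$ is the one Kim et al. (2021) found for linear discriminant analysis. For hypoRF we get:

| $\tau$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
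| $\eta(\tau)$ | 0.882 | 0.781 | 0.481 | 0.169 |

**Corollary 1.** *Let $\tau_*\approx1.766$ be the unique positive solution of $(2\pi-1)\varphi(\tau)^2=\Phi(\tau)\Phi(-\tau)$, and let $\gamma>0$. Then hypoRF has greater limiting power than the out-of-sample test if $\tau<\tau_*$, and smaller limiting power if $\tau>\tau_*$.*

The ranking therefore reverses at $d\approx3.12\,N\log_2^2N$. The largest gain in efficiency is $\sqrt{4\pi/(\pi+2)}\approx1.56$, at $\tau=0$.

### 3.2 Breakdown

**Theorem 2.** *Let $d/(N\log^4N)\to\infty$ and $N\mu^2\log_2N\to\kappa\in[0,\infty)$.*

*(a) If $\kappa<1$, then $\mathbb P(\mathcal E=1)\to1$ and the power of hypoRF tends to $0$.*

*(b) If $\kappa>1$, then $\mathbb P(\mathcal E=0)\to1$ and the power of hypoRF tends to $1$.*

*(c) If $\mu^2\sqrt{Nd}/\log N\to\infty$, in particular if $\kappa>0$, then $\mathbb P(\hat L_+=\hat L_-=0)\to1$ and the power of the out-of-sample test tends to $1$.*

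The out-of-sample test has nontrivial power at $\mu^2\asymp1/(N\sqrt d)$. The threshold $\mu^2=1/(N\log_2N)$ of hypoRF does not involve $d$ at all. In this regime, further informative variables do not help it.

The treatment of ties in (3) matters here. The proof shows that under $H_0$ all $K+1$ errors equal one with probability tending to one. Algorithm 2 of Hediger et al., read literally, returns the $p$-value $0$ on that event.

### 3.3 What statistic to use

There are two remedies that need no additional trees. The *corrected test* uses (3), but predicts the label $1$ for observation $i$ when $V_i$ exceeds the mean label $\bar y_{-i}$ of the other observations. The *margin test* uses (3) with $\mathcal E$ replaced by $-N^{-1}\sum_iy_iV_i$.

**Theorem 3.** *In the whole range (2), the corrected test has efficiency $2/\sqrt{\pi+2}$ and the margin test has efficiency $1$. Under (4), every sequence of level-$\alpha$ tests satisfies*
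$$\limsup_N\ \min_\theta\ \mathbb P_\theta(\text{reject})\le\Phi(\Phi^{-1}(\alpha)+\gamma).$$

Tests based on class probabilities are due to Cai et al. (2020), and Hediger et al. report promising experiments with an OOB version. Theorem 3 shows that such a test can be exactly optimal: asymptotically, the forest reproduces the quadratic statistic of Bai and Saranadasa (1996). Austin et al. (2024) caution that centering by $\bar y_{-i}$ can make performance estimates optimistic, but this cannot affect the level of (3).

## 4 Other forests

### 4.1 Finitely many trees

With finite $B$, Monte Carlo noise can lift a vote over the handicap. This helps against some alternatives, but it does not recover the rate of Theorem 1(a). An observation with no OOB tree is given the vote $0$.

**Proposition 1.** *(a) Assume the conditions of Theorem 2 with $0<\kappa<1$. The power of hypoRF tends to $1$ if $B=N^2$, and to $0$ if $B\ge N^2\log^2N$.*

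*(b) Assume (4) and $d\ge N^5$. For every sequence $B\le\infty$, the power of hypoRF is at most $\alpha+o(1)$.*

### 4.2 The default forest

Now let the $x_i\sim N(\mu y_i\mathbf 1,I_d)$ be independent. Grow trees to purity with the Gini criterion, cutting at midpoints and breaking ties between splits uniformly at random. Let $B=\infty$.

**Proposition 2.** *Fix $N$. There is $\mu_0>0$ with the following property. If $0<\mu<\mu_0$, $d\to\infty$ and* `mtry` $\to\infty$ *(for instance* `mtry` $=\lfloor\sqrt d\rfloor$*), then with probability tending to one $\mathcal E=1$ and $\hat L_+=\hat L_-=0$. The power of hypoRF tends to $0$, and that of the out-of-sample test tends to $1$.*

Two observations used in this section appear in Nakayama (2027), who studies the prediction error of forests for fixed $N$. A finite forest reads few coordinates, and in very high dimension a Gini tree separates its sample at the root.

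## 5 Discussion

Using the OOB error in place of a sample split gains at most a constant factor in our model, and it can lose a polynomial one. The loss comes from thresholding the OOB votes, and it disappears when they are averaged. This argues for the margin statistic when variables far outnumber observations. It does not conflict with the simulations of Hediger et al., all of which have $d<N$.

The exact formulas concern balanced samples, binary variables and `mtry` $=1$. For the default forest we prove the reversal only for fixed $N$. We have also not determined the local power of hypoRF in the window $N\log^2N\ll d\lesssim N\log^4N$.

## Appendix A. Proofs

The constants $c,C>0$ do not depend on $N$. Put $L=\lceil(C_0+10)\log_2N\rceil$. In all results on model (1), $N\mu^2\log N$ is bounded, so $\mu L=O(\sqrt{L/N})$. We use four standard tools.

**(T1)** A function $F$ of the independent columns $X_1,\dots,X_d$ has the Hoeffding decomposition $F=\sum_JF_J$, where $F_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\mathbb E[F\mid X_{J'}]$. For $p\ge2$,
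$$\|F\|_p^2\le\sum_J(p-1)^{|J|}\|F_J\|_p^2 .$$
This follows by applying, one column at a time, the inequality $\|A+A'\|_p^2\le\|A\|_p^2+(p-1)\|A'\|_p^2$, valid when $\mathbb E[A'\mid A]=0$ (Rio, 2009).

**(T2)** Let $y$ be a uniform balanced sign vector, and let $y^{jl}$ be $y$ with entries $j,l$ exchanged. Then $\operatorname{Var}F(y)\le\frac1{2N}\sum_{j<l}\mathbb E(F(y^{jl})-F(y))^2$ (Diaconis and Shahshahani, 1987).

**(T3)** For any random variable $S$ and $u>0$, $\sup_x\mathbb P(|S-x|\le1/u)\le\frac Cu\int_{-u}^u|\mathbb Ee^{\iota sS}|\,ds$ (Esseen, 1966).

**(T4)** A polynomial $F$ of degree two in independent uniform signs has $\|F\|_4\le3\|F\|_2$ (O'Donnell, 2014, Chapter 9).

### A.1 Proofs to Section 2

Take $\theta=\mathbf 1$. Unless stated otherwise, the labels given to the forest may be any signs with $|\sum_{j\le M}y_j|\le1$. They need not be the true classes. Write $\bar y(A)$ for the mean label of a set $A$.

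Let $A_0$ be the set of distinct observations in the bootstrap sample. Given its size, it is a uniform subset of $\{1,\dots,M\}$. Let $k_1,\dots,k_d$ be an independent uniform ordering of the coordinates, and put
$$A_h=\{j\in A_{h-1}:x_{jk_h}=x_{0k_h}\}\ \text{ if this set is non-empty},\qquad A_h=A_{h-1}\ \text{ otherwise}.$$
All coordinates already scanned are constant on $A_h$. The next non-constant coordinate is therefore uniform among the non-constant ones. Hence $(A_h)$ follows the path of $x_0$ through the tree. Splitting a pure node does not change the vote, so the tree votes $\bar y(A_d)$.

**Lemma A.1.** *(i) $\mathbb E(|A_h|-1)\le CN2^{-h}$ for $h\le L$.*

*(ii) For each $\varepsilon>0$, $|A_h|\to\infty$ and $\bar y(A_h)\to0$ in probability, uniformly in $h\le(1-\varepsilon)\log_2N$.*

*(iii) Let $c_N(A)$ be uniformly bounded, vanish on singletons, and tend to $c_\infty$ when $|A|\to\infty$ and $\bar y(A)\to0$. Then $\sum_{h<L}\mathbb E\,c_N(A_h)=(c_\infty+o(1))\log_2N$.*

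*Proof.* Let $q=(1+\mu)/2\le2/3$. Given $A_{h-1}$, of size $s\ge2$, the mean of $|A_h|-1$ is at most
$$sq+sq^s-1\le sq+2q^2-1\le(\tfrac12+3\mu)(s-1).$$
Since $\mu L\to0$, this proves (i).

For (ii), $\bar y(A_0)\to0$ in probability and $\mathbb P(|A_0|\ge M/2)\to1$. Given $A_0$, $x_0$ and the ordering, the members of $A_0$ agree with $x_0$ on $k_1,\dots,k_h$ independently, with probabilities $2^{-h}(1+O(\mu L))$. The set of those that do has expected size at least $cN^\varepsilon$, and it equals $A_h$ if it is non-empty. Chebyshev's inequality gives (ii).

For (iii), apply (ii) to $h\le(1-\varepsilon)\log_2N$. By (i), the other terms sum to $O(\varepsilon\log N+1)$. ∎

Define the truncated vote $V^L=\mathbb E[\bar y(A_L)\mid X]=\sum_jW_jy_j$. The weights $W_j$ depend on $X$ alone. We have $|V-V^L|\le2\,\mathbb P(|A_L|>1\mid X)$. By (i) and Markov's inequality, with probability tending to one,
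$$|V-V^L|\le N^{-5}/d\quad\text{for all queries and all labelings.}\tag{A.1}$$

**Lemma A.2.** *For $p\ge2$ and $J\ne\emptyset$,*
$$\|V^L_J\|_p\le C\,(8L/d)^{|J|}\big(\sqrt{p/N}+\mu L\big).$$
*Moreover $V_J^L=0$ for $|J|>L$, and $\sum_J\|V^L_J\|_\infty\le3^L$.*

*Proof.* The vote $V^L$ is the average over orderings of $f=\mathbb E[\bar y(A_L)\mid X,k_1,\dots,k_L]$. Each $f$ depends on $L$ columns and is bounded by one, which gives the last two claims. The component $f_J$ vanishes unless $J\subset\{k_1,\dots,k_L\}$, an event of probability at most $(L/d)^{|J|}$. Also $\|f_J\|_p\le2^{|J|}\|\mathbb E[f\mid X_J]\|_p$.

Write $\mathbb E[f\mid X_J]=\sum_j\omega_jy_j$, where $\omega$ is a probability vector. The columns in $J$ divide the training rows into $2^{|J|}$ cells. Exchanging two rows of the same cell changes the probability of the other relevant columns by a factor of at most $((1+\mu)/(1-\mu))^{2L}$. So $\omega$ is constant on cells up to a factor $1+O(\mu L)$, and
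$$|\mathbb E[f\mid X_J]|\le\max_I|\bar y(I)|+C\mu L,$$
where $I$ runs over the non-empty cells. For each of them,
$$|\bar y(I)|\le\frac{2^{|J|}}M\Big(\Big|\sum_{j\in I}y_j\Big|+\big||I|-2^{-|J|}M\big|\Big).$$
By Hoeffding's inequality, both terms in the bracket have $L^p$ norm at most $C(\sqrt{pN}+\mu LN)$. Summing over the cells completes the proof. ∎

**Lemma 1 (restated in stronger form).** *Under $H_0$, $V^L=\bar y+\Lambda(R+r)/\sqrt{Md}$ with $\mathbb Er=0$. For any set of $m$ columns, the sum $r'$ of the components $r_J$ with $J$ meeting that set satisfies*
$$\|r'\|_4\le CL\sqrt{m/(Nd)} .\tag{A.2}$$

Taking $m=d$ and using (A.1) gives the statement in Section 2.

*Proof.* Under $H_0$ the rows are exchangeable, so $\bar y(A_h)$ is a martingale with mean $\bar y$. Fix a column $k$. Let $I=\{j:x_{jk}=x_{0k}\}$, $a=|I|$ and $D=\bar y(I)-\bar y(I^c)$, with $D=0$ if $a\in\{0,M\}$.

If $k_{h+1}=k$ with $h<L$, then $A_h$ is independent of $X_k$ and uniform given its size. The mean of $\bar y(A_L)$ given $X_k$ is then $(1-p_h(a))\,\bar y(I)+p_h(a)\,\bar y(I^c)$, where $p_h(a)=\mathbb P(A_h\cap\{1,\dots,a\}=\emptyset)$. Therefore
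$$V^L_{\{k\}}=\frac{\lambda(a)D}{d},\qquad\lambda(a)=\sum_{h<L}\Big(1-\frac aM-p_h(a)\Big).$$
Put $a_0=\lfloor M/2\rfloor$ and $\Lambda=2\lambda(a_0)$. Lemma A.1(iii), with $c_N(A)=1-a_0/M-\binom{M-a_0}{|A|}/\binom M{|A|}$, gives $\Lambda\sim\log_2N$.

By symmetry, $0\le p_h(a)-p_h(a+1)\le1/(a+1)$. Together with $|\lambda|\le L$, this yields $|\lambda(a)-\lambda(a_0)|\le CL|a-a_0|/N$ for all $a$. With $\Sigma_k=\sum_jy_jx_{0k}x_{jk}$ and $w=2a-M$, direct calculation gives
$$D=\frac{2\Sigma_k}M+\frac{Dw^2-2wM\bar y}{M^2}.$$
Here $|D|\le2$ and $|M\bar y|\le1$, while $\Sigma_k$ and $w$ are $O(\sqrt N)$ in every $L^p$. Hence
$$\Big\|V^L_{\{k\}}-\frac{\Lambda\Sigma_k}{Md}\Big\|_4\le\frac{CL}{Nd}.$$
Since $R=\sum_k\Sigma_k/\sqrt{Md}$, this says $\|r_{\{k\}}\|_4\le C(Nd)^{-1/2}$.

For $|J|=s\ge2$, Lemma A.2 gives $\|r_J\|_4\le Cd^{-1/2}(8L/d)^{s-1}$. At most $md^{s-1}$ sets of size $s$ meet the given columns. So (T1) yields $\|r'\|_4^2\le C\frac md\big(\frac1N+\frac{L^2}d\big)$, which implies (A.2). ∎

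**Proof of Lemma 2.** By (T1) and Lemma A.2 with $p=L$,
$$\|V^L-\mathbb EV^L\|_L^2\le\frac{CL}N\sum_{s\ge1}\Big(\frac{64L^3}d\Big)^s\le\frac{CL^4}{Nd}.$$
Markov's inequality gives, for arbitrary labels,
$$\mathbb P\big(|V^L-\mathbb EV^L|>CL^2/\sqrt{Nd}\big)\le2^{-L}\le N^{-10}.\tag{A.3}$$

It remains to compute the mean when the labels are the true classes. By symmetry take $y_0=1$. Let $g_A(\nu)$ be the expected mean label after each $j\in A$ is retained independently with probability $q_j=(1+y_j\nu)/2$, all of $A$ being kept if none is retained. Explicitly,
$$g_A(\nu)=\sum_{j\in A}y_jq_j\int_0^1\prod_{l\in A\setminus\{j\}}(1-q_lu)\,du+\bar y(A)\prod_{l\in A}(1-q_l).$$
For complex $|\nu|\le1/2$ we have $|q_j|\le3/4$ and $|1-q_lu|\le1-u/4$, so $|g_A(\nu)|\le4$. Also $g_A(0)=\bar y(A)$. By Cauchy's estimates, uniformly in $A$,
$$\mathbb E[\bar y(A_{h+1})-\bar y(A_h)\mid A_h=A]=\tfrac{1+\mu}2g_A(\mu)+\tfrac{1-\mu}2g_A(-\mu)-g_A(0)=\mu^2c(A)+O(\mu^4),$$
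where $c(A)=g_A'(0)+g_A''(0)/2$ is bounded and vanishes on singletons.

If $|A|\to\infty$ and $\bar y(A)\to0$, the law of large numbers gives $g_A(\nu)\to\nu$ for real $\nu$. Vitali's theorem then gives $c(A)\to1$. By Lemma A.1(iii),
$$y_0\,\mathbb EV^L=y_0\bar y+(1+o(1))\mu^2\log_2N.\tag{A.4}$$
Combine (A.1), (A.3) and (A.4). ∎

### A.2 Proofs to Section 3

Let $M=N-1$. Reordering the rows at random does not change the power, so we may take $y$ uniform among balanced vectors. Under $H_0$ it is then independent of $X$. Write $\mathbb E_y$ for expectation given $X$. Put $g_{ij}=\langle x_i,x_j\rangle/\sqrt{Md}$ for $i\ne j$ and $g_{ii}=0$. Define
$$R_i=y_i(gy)_i,\qquad S_i=\frac{\sqrt{Md}}\Lambda\Big(y_iV_i^L+\frac1M\Big)=R_i+r_i,\qquad Z=\frac1{\sqrt{2N}}\sum_iR_i .$$
Given $y$, each $r_i$ satisfies (A.2). This alone does not allow us to replace $S_i$ by $R_i$, because perturbations of order $N^{-1/2}$ can change a number of predictions of order $\sqrt N$. The next lemma deals with this.

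**Lemma A.3.** *Assume $H_0$. Let $\tau_N\to\tau$, $H(x)=\mathbb I\{x>\tau_N\}$ and $v^2=\Phi(\tau)\Phi(-\tau)+\varphi(\tau)^2$. There are functions $c_1(X)$ and $c_2(X)$ such that:*

*(i) The law of $\big(N^{-1/2}\sum_iH(S_i)-c_1(X),\,Z\big)$ given $X$ converges weakly, in probability, to the centered normal law with variances $v^2$ and $1$ and covariance $\sqrt2\varphi(\tau)$.*

*(ii) $(2N)^{-1/2}\sum_iS_i=Z+c_2(X)+o_{\mathbb P}(1)$.*

*(iii) $\#\{i:|S_i-\tau_N|\le1/N\}=o_{\mathbb P}(\sqrt N)$.*

*Proof.* Put $U=N^{1/20}$ and $T=\min(\sqrt d,N)$, so that $T/\sqrt N\to\infty$.

*Step 1: characteristic functions.* Fix $y$. The bounds below hold for every pair of observations. We have $R_i=d^{-1/2}\sum_k\xi_{ik}$ with independent copies of the vector
$$\xi_i=\varepsilon_i\sum_{j\ne i}\varepsilon_j\big/\sqrt M,$$
where the $\varepsilon_j$ are independent uniform signs. Its entries have mean $0$, variance $1$, covariance $1/M$, and moments bounded in $N$. The characteristic function of $(\xi_1,\xi_2)$ is
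$$\psi(a,b)=\tfrac12e^{\iota(a+b)/\sqrt M}\cos^{N-2}\!\Big(\frac{a+b}{\sqrt M}\Big)+\tfrac12e^{-\iota(a+b)/\sqrt M}\cos^{N-2}\!\Big(\frac{a-b}{\sqrt M}\Big).$$
Hence $|\psi(a,b)|\le e^{-c(a^2+b^2)}$ for $|a|,|b|\le1$.

Exchangeability gives $\mathbb E[\xi_1\mid\xi_2]=\xi_2/M+(\xi_2^2-1)/\sqrt M$. Expanding both exponentials to first order, we obtain
$$|\psi(a,b)-\psi(a,0)\psi(0,b)|\le C|ab|\Big(\frac1N+\frac{|a|+|b|}{\sqrt N}+|ab|\Big).$$
Taking $d$-th powers and using $d\ge N$ gives, for $|s|,|t|\le\sqrt d$,
$$\big|\mathbb Ee^{\iota(sR_1+tR_2)}-\mathbb Ee^{\iota sR_1}\,\mathbb Ee^{\iota tR_2}\big|\le\frac CN|st|\,e^{-c(s^2+t^2)}.\tag{A.5}$$

Next we show that
$$|\mathbb Ee^{\iota(sS_1+tS_2)}|\le CN^{-7/5}\qquad\text{if }\ U/2\le\omega:=\max(|s|,|t|)\le\sqrt d .\tag{A.6}$$
We use a device from Edgeworth expansions of U-statistics (Bickel et al., 1986). Let $m=\lceil dL^3/\omega^2\rceil\in[L^3,d]$, and let $r_i'$ be the part of $r_i$ involving the first $m$ columns. By (A.2), $Y=sr_1'+tr_2'$ has $\|Y\|_3\le CL^{5/2}N^{-1/2}$. Replacing $e^{\iota Y}$ by $1+\iota Y-Y^2/2$ therefore costs $O(L^{15/2}N^{-3/2})$.

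By Lemma A.2, this polynomial is a sum of terms that each depend on at most $2L$ columns, and their sup norms add up to at most $N^C$. For each term, at least $m-2L$ of the first $m$ columns enter the expectation only through $sR_1+tR_2$. Integrating them out gives a factor $|\psi(s/\sqrt d,t/\sqrt d)|^{m-2L}\le e^{-cL^3}$. This proves (A.6).

For $|s|\le U$ we have $|\mathbb Ee^{\iota sS_1}|\le e^{-cs^2}+C|s|L/\sqrt N$. With (A.6), this shows that $\int_{-T}^T|\mathbb Ee^{\iota sS_1}|\,ds$ is bounded. By (T3),
$$\sup_x\mathbb P(|S_1-x|\le1/u)\le C/u\qquad(1\le u\le T),\tag{A.7}$$
and the same holds for $R_1$. Taking $u=T$ proves (iii).

*Step 2: smoothing.* Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Let $H_u$ be the convolution of $H$ with the kernel whose Fourier transform is $\chi(\cdot/u)$. Then
$$\|H_u^{(j)}\|_\infty\le C_ju^j,\qquad|H-H_u|(x)\le C(1+u|x-\tau_N|)^{-2}.$$
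For $u\le u'$, we can write $(H_{u'}-H_u)(x)=\int e^{\iota sx}\varrho(s)\,ds$ with $|\varrho(s)|\le|s|^{-1}\,\mathbb I\{u/2\le|s|\le u'\}$.

By (A.7), the first two absolute moments of $(H-H_u)(S_1)$ and $(H-H_u)(R_1)$ are at most $C/u$ for $1\le u\le T$. We bound diagonal terms in this way, and off-diagonal terms by (A.6) and (A.5). For $1\le u\le U$ this gives
$$\mathbb E\sum_i|H-H_T|(S_i)\le CN/T=o(\sqrt N),$$
$$\mathbb E\Big(\sum_i(H_T-H_U)(S_i)\Big)^2\le CN/U+CN^{3/5}L^2=o(N),$$
$$\operatorname{Var}\sum_i(H_U-H_u)(R_i)\le CN/u .\tag{A.8}$$

*Step 3: removing the remainders.* By Taylor's formula and (A.2),
$$\sum_i\big(H_U(S_i)-H_U(R_i)\big)=F+O_{\mathbb P}(U^2L^2),\qquad F=\sum_i\phi(R_i)\,r_i,\quad\phi=H_U' .$$
We claim that $F=\mathbb E_yF+o_{\mathbb P}(\sqrt N)$.

The weights of the forest do not depend on $y$. Hence $r_i=y_i(\rho y)_i$ for a matrix $\rho=\rho(X)$, whose rows we may take to sum to zero. Then $\mathbb E_y\|\rho y\|^2=\frac NM\|\rho\|_F^2$, so $\|\rho\|_F^2=O_{\mathbb P}(L^2)$ by (A.2). Write $F=\langle z(y),\rho y\rangle$ with $z_i(y)=y_i\phi(R_i)$.

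Let $g_*=\max|g_{ij}|$. Exchanging $y_j$ and $y_l$ changes $z_i$ by
$$\phi'(R_i)(y_l-y_j)(g_{ij}-g_{il})+O(U^3g_*^2)+O\big(U^2(1+g_*)\big)\,\mathbb I\{i\in\{j,l\}\}.$$
Consequently, for every $y$ and every $a\in\mathbb R^N$,
$$\frac1{2N}\sum_{j<l}\langle a,z(y^{jl})-z(y)\rangle^2\le\Gamma\|a\|^2,\qquad\Gamma=CU^6\big(1+\|g\|_{\rm op}^2+N^2g_*^4\big).$$
Hoeffding's inequality gives $g_*=O_{\mathbb P}(\sqrt{L/N})$. Also $\mathbb E\|g\|^4_{\rm op}\le\mathbb E\operatorname{tr}g^4\le CN+CN^2/d$, where the second term comes from cycles on four distinct indices. So $\Gamma=O_{\mathbb P}(N^{4/5})$.

Let $w(y)=\rho^\top z(y)$. Since $z(-y)=-z(y)$, we have $\mathbb E_yw=0$, and (T2) gives $\mathbb E_y\|w\|^2\le\Gamma\|\rho\|_F^2$. Now apply (T2) to $F$, using
$$F(y^{jl})-F(y)=\langle z(y^{jl})-z(y),\rho y\rangle+\langle w(y^{jl}),y^{jl}-y\rangle$$
and the change of variables $y\mapsto y^{jl}$ in the second term. This gives
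$$\operatorname{Var}(F\mid X)\le2\Gamma\,\mathbb E_y\|\rho y\|^2+4\,\mathbb E_y\|w\|^2=O_{\mathbb P}(N^{4/5}L^2),$$
which proves the claim. The same argument with $\phi\equiv1$ proves (ii).

*Step 4: smooth statistics.* Fix $u,a_1,a_2$, and let $\zeta\sim N(0,1)$. Let $f(x)$ be $a_1H_u(x)+a_2x/\sqrt2$, centered so that $\mathbb Ef(\zeta)=0$. Put $G(b)=N^{-1/2}\sum_if(b_i)$, and write $\mathbf R=(R_1,\dots,R_N)$.

For $b\in\mathbb R^N$, let $G_b(t)=G(b+t\xi/\sqrt d)$ for $0\le t\le1$. Uniformly in $b$, using (T4) for the first bound,
$$\|G_b'(0)\|_4\le\frac C{\sqrt d},\qquad\big\|\sup_t|G_b''|\big\|_4\le\frac{C\sqrt N}d,\qquad\big\|\sup_t|G_b'''|\big\|_4\le\frac{C\sqrt N}{d^{3/2}} .$$
The same bounds hold if $\xi$ is Gaussian with the same covariance. So the supremum of $|(e^{\iota G_b})'''|$ has mean $O(\sqrt N d^{-3/2})$. Replacing the $d$ summands of $\mathbf R$ by Gaussian vectors, one at a time, therefore changes $\mathbb Ee^{\iota G(\mathbf R)}$ by $O(\sqrt{N/d})\to0$.

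In the Gaussian case, $R_i=\sqrt{1-1/M}\,\zeta_i+\zeta_0/\sqrt M$ with independent standard normal $\zeta_i$. Then
$$G(\mathbf R)=N^{-1/2}\sum_if(\zeta_i)+\zeta_0\,\mathbb Ef'(\zeta)+o_{\mathbb P}(1).$$
So $G(\mathbf R)$ is asymptotically normal with variance $\mathbb Ef(\zeta)^2+(\mathbb Ef'(\zeta))^2$. As $N\to\infty$ and then $u\to\infty$, this variance tends to $a_1^2v^2+2\sqrt2\,a_1a_2\varphi(\tau)+a_2^2$.

To obtain the limit conditionally on $X$, we show that $\mathbb E_ye^{\iota G(\mathbf R)}$ has vanishing variance. Let $b$ be $\mathbf R$ without the contribution of column $k$. Up to $O(\sqrt N/d)$ in $L^2$,
$$\mathbb E_y\big[e^{\iota G(\mathbf R)}-e^{\iota G(b)}\big]=\frac{\iota}{\sqrt{NMd}}\sum_{i\ne j}c_{ij}x_{ik}x_{jk},\qquad c_{ij}=\mathbb E_y\big[e^{\iota G(b)}f'(b_i)y_iy_j\big].$$
The $c_{ij}$ do not depend on column $k$. They satisfy $\sum_j|c_{ij}|^2\le C$, because $\|\mathbb Eyy^\top\|_{\rm op}\le2$. The right side thus has second moment $O(1/(Nd))$. By the Efron–Stein inequality, the variance in question is $O(1/N+N/d)\to0$.

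Finally, $\mathbb EH_u(R_1)-\mathbb EH_u(\zeta)=O(d^{-1/2})=o(N^{-1/2})$ by the Berry–Esseen theorem. Put $c_1(X)=\sqrt N\,\mathbb EH_U(R_1)+N^{-1/2}\mathbb E_yF$. Steps 2–4 then give (i), on letting $u\to\infty$ in (A.8). ∎

As usual for dense alternatives (Ingster and Suslina, 2003), we average over the signs $\theta$.

**Lemma A.4.** *Assume (4), and let $\mathcal L$ be the likelihood ratio of the uniform mixture over $\theta$ against $H_0$. Under $H_0$, $\log\mathcal L=\gamma Z-\gamma^2/2+o_{\mathbb P}(1)$.*

*Proof.* We have $\mathcal L=\prod_k(1+Y_k+Y_k')$. Here $Y_k=\mu^2\sum_{i<j}y_iy_jx_{ik}x_{jk}$, and $Y_k'$ collects the terms of even degree at least four. Both are centered, and
$$\mathbb EY_k'^2=\sum_{s\ge2}\binom N{2s}\mu^{4s}=O(d^{-2}),\qquad d\,\mathbb EY_k^2\to\gamma^2,\qquad\mathbb EY_k^4=O(d^{-2}),$$
the last by (T4). Since $\sum_kY_k=\mu^2\sqrt{NMd/2}\,Z$, a second-order expansion of the logarithm gives the claim. ∎

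As $Z$ is asymptotically standard normal, the mixture is contiguous to $H_0$. The power of our tests at any $\theta$ equals their power under the mixture.

**Proof of Theorem 1(b) and Theorem 3.** The inequality $y_iV_i^L>0$ is equivalent to $S_i>\tau_N$, where $\tau_N=\sqrt{d/M}/\Lambda\to\tau$. By (A.1) and Lemma A.3(iii), under $H_0$,
$$N(1-\mathcal E)=\sum_iH(S_i)+o_{\mathbb P}(\sqrt N).$$
Given $X$, the errors $\mathcal E^k$ are independent copies of $\mathcal E$, and $K\to\infty$. By Lemma A.3(i), test (3) therefore agrees, with probability tending to one, with the test that rejects when
$$N^{-1/2}\sum_iH(S_i)-c_1(X)>v\,\Phi^{-1}(1-\alpha).$$
By contiguity the agreement persists under the mixture. There, Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shows that the left side tends in law to $N(\sqrt2\varphi(\tau)\gamma,v^2)$. The efficiency is thus $\sqrt2\varphi(\tau)/v=\eta(\tau)$.

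For the corrected test, the same argument applies with $\tau_N=0$ throughout (2), and $\eta(0)=2/\sqrt{\pi+2}$. By Lemma A.3(i) and (ii), the margin test asymptotically rejects when $Z>\Phi^{-1}(1-\alpha)$, so it has efficiency $1$. The upper bound on the power follows from Lemma A.4 and the Neyman–Pearson lemma. ∎

**Proof of Theorem 1(a).** Let $s=\sum_jy_jx_j$, summed over the training half. Let $\Delta(x)$ be the difference between the prediction of the forest and that of the rule "$1$ if and only if $\langle x,s\rangle>0$".

Under $H_0$, the variable $R$ of Lemma 1 is asymptotically standard normal, so $\mathbb E\Delta(x_0)^2\to0$. Given the training half, the sum $\sum_iy_i\Delta(x_i)$ over the test half has mean zero, because the test labels are balanced. It is therefore $o_{\mathbb P}(\sqrt N)$, and the two rules have the same test error up to $o_{\mathbb P}(N^{-1/2})$. Since $\langle x_0,s\rangle$ is symmetric given $s$, we also have $\hat L_\pm\to1/2$, so $\sqrt{2N}\hat\sigma\to1$ in probability. By contiguity these facts hold under the mixture.

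Under (4), $\langle\theta,s\rangle=\mu Nd/2+O_{\mathbb P}(\sqrt{Nd})$ and $\|s\|^2=(1+o_{\mathbb P}(1))Nd/2$. Moreover $\sum_k|s_k|^3/\|s\|^3=O_{\mathbb P}(d^{-1/2})$. By the Berry–Esseen theorem, the conditional error probability of the linear rule in either class is
$$\Phi\Big(-\frac{\mu\langle\theta,s\rangle}{\sqrt{1-\mu^2}\,\|s\|}\Big)+O_{\mathbb P}(d^{-1/2})=\frac12-\frac{\gamma+o_{\mathbb P}(1)}{\sqrt{2\pi N}} .$$
The $N/2$ test points are independent given $s$. Hence $\sqrt{2N}\big(\frac12(\hat L_++\hat L_-)-\frac12\big)$ tends in law to $N(-\gamma/\sqrt\pi,1)$. ∎

**Proof of Corollary 1.** The efficiency $\eta$ is an increasing function of $\varphi(\tau)^2/(\Phi(\tau)\Phi(-\tau))$. This ratio tends to $0$ as $\tau\to\infty$. Its logarithmic derivative is $-2\tau+h(\tau)-h(-\tau)$, where $h(\tau)=\varphi(\tau)/\Phi(-\tau)$. This is negative for $\tau>0$, because $h'<1$ (Sampford, 1953). So $\eta$ decreases strictly from $2/\sqrt{\pi+2}$ to $0$, and $\eta(\tau)^2=1/\pi$ rearranges to the stated equation. ∎

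**Proof of Theorem 2.** Since $L^2/\sqrt{Nd}=o(1/N)$, Lemma 2 gives $Ny_iV_i\to\kappa-1$ in probability, uniformly in $i$. This proves the statements about $\mathcal E$. If $\mathcal E=1$, the left side of (3) equals one, which proves (a). Part (c) is Lemma 2 with $\bar y=0$.

For (b) we also need the votes $V_i'$ under a random permutation $y'$ of the labels. The expected weight of $j$ in $V_i^L$ depends only on $y_iy_j$, and the weights sum to one. It therefore has the form $1/M+\beta(y_iy_j+1/M)$. By (A.4), $\beta(M-1/M)=O(1/N)$, so $\beta=O(N^{-2})$. Given $y'$, the truncated version of $y_i'V_i'$ thus has mean
$$-1/M+O\big(N^{-2}(1+|\langle y,y'\rangle|)\big)=-1/M+O_{\mathbb P}(N^{-3/2}).$$
By (A.1) and (A.3), $Ny_i'V_i'\to-1$ in probability, uniformly in $i$. So $\mathbb P(\mathcal E^1=1)\to1$. The left side of (3) has expectation at most $1/(K+1)+\mathbb P(\mathcal E^1\le\mathcal E)$, which tends to zero. This proves (b).

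Under $H_0$ we have $\beta=0$. A union bound in (A.3) then shows that all $K+1$ errors equal one with probability tending to one. ∎

### A.3 Proofs to Section 4

**Proof of Proposition 1.** Here $V_i$ still denotes the vote of the infinite forest. For one tree, let $w_i$ be $y_i$ times its vote at $x_i$ if $i$ is out of bag, and $0$ otherwise. Then $\mathbb E[w_i\mid X]=(1-1/N)^Ny_iV_i$.

Suppose $0\le\kappa<1$ and $B\ge N^2\log^2N$. With probability tending to one, $\mathbb E[w_i\mid X]\le-c/N$ for all $i$. By Hoeffding's inequality, some observation is then classified correctly with conditional probability at most $Ne^{-cB/N^2}\to0$. Hence the power tends to zero.

*(a)* It remains to treat $B=N^2$. We argue for the true labels and for a random permutation of them at once, setting $\kappa'=\kappa$ and $\kappa'=0$ respectively. All expectations are conditional on the labels. By the proof of Theorem 2, $N\mathbb E[w_i\mid X]\to(\kappa'-1)/e$ in probability. Also $\mathbb E[w_i^2\mid X]\to1/e$.

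We claim that $\mathbb E[w_iw_j\mid X]\to0$ in probability for $i\ne j$. Take a bootstrap sample that omits both observations. Scan a common ordering until the first step $h$ at which their sets $A_h$ differ. This stopping time is bounded in probability, so $\bar y(A_h)\to0$ for both by Lemma A.1(ii). Afterwards the two paths use independent orderings of the remaining columns. Given $X$ and the first $h$ steps, the expected product of the two votes is therefore the product of the two expected votes.

Now condition on the first $h$ steps and their columns, and truncate after $L$ further steps. By the exchange argument in Lemma A.2, each expected vote has mean $\bar y(A_h)+O(\mu L)$. Its components of order $s$ are bounded by $(CL/d)^s$, so its variance is $O(L^2/d)$. Both expected votes thus tend to zero, which proves the claim.

By the central limit theorem given $X$, the sums of $w_i/N$ and $w_j/N$ over the $N^2$ trees tend to independent $N((\kappa'-1)/e,\,1/e)$ variables. Computing two moments of the OOB error gives
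$$\mathcal E\to\Phi\big((1-\kappa)/\sqrt e\big),\qquad\mathcal E^1\to\Phi\big(1/\sqrt e\big)$$
in probability. Since $\kappa>0$, we get $\mathbb P(\mathcal E^1\le\mathcal E)\to0$, and the power tends to one.

*(b)* Under (4) we have $\kappa=0$, so by the argument above we may assume $B<N^2\log^2N$. Grow all $K+1$ forests by reading one i.i.d. uniform sequence of coordinates, each node reading until it finds a non-constant one. With probability tending to one, any two rows differ in at least $d/3$ coordinates. Each node then needs at most three reads on average. There are at most $(K+1)BN$ splits, so with probability tending to one at most $d'=\lceil N^{9/2}\rceil$ coordinates are read.

Modify the test so that it accepts if more reads are needed. The modified test has level $\alpha$ and depends on at most $d'$ columns, chosen independently of the data. On these columns, the $\chi^2$-divergence of the mixture over $\theta$ from $H_0$ is at most
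$$\cosh(N\mu^2)^{d'}-1=O(d'/d)\to0 .$$
The power is therefore at most $\alpha+o(1)$. ∎

**Proof of Proposition 2.** Fix a bootstrap sample with $a$ distinct observations of label $1$ and $b$ of label $-1$. If $a,b\ge1$, a positive limiting fraction of the columns separates the two groups. With probability tending to one, the candidates at the root include such a column. The tree is then a single split on a uniformly chosen separating column.

Let $c$ be the cut point. Let $o=1$ if the label $1$ lies above it, and $o=-1$ otherwise. By the law of large numbers, the average vote at a query tends almost surely to
$$\mathbb E\big[o\cdot\operatorname{sign}(x_{01}-c)\ \big|\ \text{column 1 separates}\big].$$
There are finitely many bootstrap samples. So every forest vote converges to a constant, which is continuous in $\mu$.

*OOB votes.* Let $\mu=0$. The limit above equals $u(a,b)=1-2\,\mathbb E\Phi(c_b)$, where $c_b$ is the midpoint of the order statistics $b$ and $b+1$ among $a+b$ standard normal variables. Put $u(a,0)=1$ and $u(0,b)=-1$. Then $u(a,b)=-u(b,a)$, and $u$ is strictly decreasing in $b$ for fixed $a+b$. Hence $u(a,b)>0$ for $a>b$.

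For a query with label $1$, the sample is drawn from $n-1$ observations of label $1$ and $n$ of label $-1$, where $n=N/2$. For $b<a\le n$, the composition $(a,b)$ is less likely than $(b,a)$, by the factor
$$\frac{\binom{n-1}a\binom nb}{\binom{n-1}b\binom na}=\frac{n-a}{n-b}<1 .$$
So the limit of $y_iV_i$ is negative, and by symmetry this holds for both labels. By continuity it stays negative for all $\mu$ below some $\mu_0>0$.

*Held-out votes.* Let $\mu>0$. The training half is balanced, so the limiting votes $v_\pm$ at queries of label $\pm1$ satisfy $v_+=-v_-$. A bootstrap sample containing only one label contributes zero to $v_+-v_-$. Any other contributes a positive multiple of
$$\mathbb E\big[o\,w(c);\ \text{column 1 separates}\big],\qquad w(c)=\Phi(\mu-c)-\Phi(-\mu-c).$$
The function $w$ is positive and even.

Let $Y$ be the maximum of $b$ standard normal variables, and let $Y'$ be the minimum of $a$ further ones. Separation with $o=1$ corresponds to $Y-Y'<2\mu$ and $c=(Y+Y')/2$. After reflecting the noise, separation with $o=-1$ corresponds to $Y-Y'<-2\mu$ and $c=-(Y+Y')/2$. The last expectation therefore equals
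$$\mathbb E\Big[w\Big(\frac{Y+Y'}2\Big);\ |Y-Y'|<2\mu\Big]>0 .$$
Thus $v_+>0>v_-$, and all held-out observations are classified correctly with probability tending to one. ∎
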